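\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}

\title{Stabilizing a vector system with an unbounded random gain through a static quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
We consider the system $X_{n+1}=A_nX_n+W_n-BU_n$ in $\mathbb R^d$. The gain matrices $A_n$ and the centered disturbances $W_n$ are i.i.d.\ and may be unbounded, the matrix $B$ is fixed, and the controller learns about the state through $R$ bits per step. Kostina, Peres, Ranade and Sellke showed that a finite rate suffices for second-moment stability of the scalar system if the gain has variance below one and the gain and disturbance have moments of order greater than four. Their encoder zooms in and out in step with the controller.

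We show that the encoder need not adapt at all. Suppose that $A_n$ and $W_n$ have moments of some order greater than two, and that the usual Riccati condition for stabilizability with exact observations holds. Then, in any dimension, the system is stabilized by a controller with memory that sees only $q(X_n)$, where $q$ is one fixed map with finitely many values. We bound the rate in terms of the margin $\gamma$ in the Riccati condition. For fully actuated systems with standard Gaussian disturbances and an isotropic Gaussian gain with invertible mean, the least rate of such a quantizer is $\frac d2\log\frac1\gamma+\log\log\frac1\gamma+O(1)$ as $\gamma\to0$, and no adaptive encoder improves on the leading term.

\section{Introduction}
When the disturbances or the growth rate of an unstable system are unbounded, no bounded region contains the state forever. The standard way to describe such a state with a fixed number of bits is to let the quantizer zoom. The sensor and the controller then have to maintain identical copies of a changing scale. This paper asks whether the sensor can instead be a fixed device, with no memory, no clock and no knowledge of past controls.

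The system is
\begin{equation}\label{eq:system}
X_{n+1}=A_nX_n+W_n-BU_n,\qquad X_0=0\in\mathbb R^d .
\end{equation}
The random matrices $A_n$ and the random vectors $W_n$ form independent i.i.d.\ sequences, distributed as $A$ and $W$, with $\E W=0$. The matrix $B\ne0$ is deterministic. The controller knows the laws of $A$ and $W$ but not their realizations. It chooses $U_n$ from symbols $Y_0,\dots,Y_n\in\{1,\dots,2^R\}$ sent by a causal encoder. We call the encoder a \emph{static quantizer} if $Y_n=q(X_n)$ for a single Borel map $q$. The system is \emph{stabilized} if $\limsup_n\E|X_n|^2<\infty$. Logarithms are binary.

For a positive definite matrix $P$, write $|x|_P^2=x^TPx$ and define $\cR(P)$ by
\[
x^T\cR(P)x=\min_v\E|Ax-Bv|_P^2 .
\]
The minimum is attained at $Bv=Fx$, where $F=\Pi\,\E A$ and $\Pi$ is the $P$-orthogonal projection onto the range of $B$. Let $r\le d$ be the rank of $F$. The classical condition for stabilizability with exact observations \cite{AKG,DeK} is that
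\begin{equation}\label{eq:riccati}
\cR(P)\preceq(1-\gamma)P\quad\text{for some }P\succeq I\text{ and }\gamma\in(0,\tfrac14].
\end{equation}
It is necessary whenever $W$ has nonsingular covariance (Proposition~\ref{prop:necessary}). For $d=1$ it says that the variance of $A$ is less than one.

Kostina, Peres, Ranade and Sellke \cite{KPRS} proved that if $d=1$, condition \eqref{eq:riccati} holds, and $A$ and $W$ have finite $(4+\epsilon)$-th moments, then a zooming encoder stabilizes the system at some finite rate. They expected a time-varying strategy to be essential, and they left open both the vector case and the gap between achievable and converse rates. Our main theorem removes all adaptation from the encoder, holds in every dimension, and needs only $2+\epsilon$ moments.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:riccati} holds and that $A$ and $W$ have finite $\alpha$-th moments for some $\alpha>2$. Choose $\Lambda$ with $P\preceq\Lambda I$ and $\E\|A\|^\alpha\le\Lambda^\alpha$.
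\begin{enumerate}
\item[(a)] There are a static quantizer and a controller such that $\sup_n\E|X_n|^2<\infty$ and
\begin{equation}\label{eq:rate}
R\le\frac r2\log\frac1\gamma+2\log\log\frac1\gamma+C(d,\alpha,\Lambda).
\end{equation}
\item[(b)] If the entries of $A$ are jointly Gaussian, then $2\log\log\frac1\gamma$ can be replaced by $\log\log\frac1\gamma$ in \eqref{eq:rate}.
\item[(c)] There is a sequence of static quantizers $q_1,q_2,\dots$, depending only on $d$, such that every system satisfying the hypotheses can be stabilized through $q_k$ for all sufficiently large $k$.
\end{enumerate}
In each case the controller depends on the system and has memory. It can be taken to be time-invariant with private randomness, or deterministic with a clock.
\end{thm}

Both terms in part (b) are sharp.

\begin{thm}\label{thm:sharp}
Let $B=I$, let $W$ be standard Gaussian, and let $A=\bar A+\sqrt{1-\gamma}\,\Gamma$, where $\bar A$ is a fixed invertible matrix and $\Gamma$ has i.i.d.\ $N(0,1/d)$ entries. As $\gamma\downarrow0$, the least rate of a static quantizer through which the system can be stabilized is
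\[
\frac d2\log\frac1\gamma+\log\log\frac1\gamma+O(1).
\]
Every causal encoder needs rate at least $\frac d2\log\frac1\gamma-O(1)$. The implied constants depend only on $d$ and $\bar A$.
\end{thm}

\subsection{Strategy overview}
The quantizer writes the state in floating point. It sends a few bits of the mantissa, but in place of the exponent, which is unbounded, it sends a \emph{color} assigned to that exponent once and for all. The controller keeps a window of plausible exponents, all of different colors, and looks up the received color in it. If the color is absent, the window moves up.

The difficulty is that every color that recurs is ambiguous. The encoder does not know where the window is, so it cannot report an overflow, and a state outside the window may be misread with no warning. We use three devices to deal with this.
\begin{itemize}
\item The coloring is so far from periodic that a state which keeps growing above the window must either be noticed or make large, unlikely jumps.
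\item A state could also linger above the window without growing. The controller therefore occasionally \emph{probes}: it gives the system a small kick of random size and checks whether the next color reflects it. Only a successful probe lowers the window, and a failed probe raises it.
\item A small dither in the control makes it very unlikely that the state falls below the window.
\end{itemize}
The analysis combines these effects in one Lyapunov function with a one-step drift inequality.

\subsection{Related work}
The setting combines data-rate theorems \cite{TM,NE} with the uncertainty threshold principle \cite{AKG}. Rate-limited control with an uncertain but bounded gain was studied by Martins, Dahleh and Elia \cite{MDE} and by Okano and Ishii \cite{OI}. Unbounded gains were treated with variable-rate codes in \cite{KPRR}, and at a fixed rate in \cite{KPRS}, which is the work closest to this one. Its journal version also concerns the scalar system and a zooming encoder. From \cite{KPRS} we take the idea of charging the cost of an emergency to a dominating sequence in advance.

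For a known unstable gain, Nair and Evans \cite{NE} showed that a non-adaptive fixed-rate scheme cannot cope with unbounded disturbances, since a large disturbance eventually carries the state beyond its range. Stabilizing schemes for that problem, including those which need only $2+\epsilon$ moments, use the zooming quantizers of Brockett and Liberzon \cite{BL,NE,Yuk,KPRS2}. Theorem~\ref{thm:main} is consistent with this obstruction, because our controller has unbounded range. It shows that all of the adaptation can take place at the controller.

Memoryless encoders have appeared under other assumptions. The logarithmic quantizers of Elia and Mitter \cite{EM} are static but have infinitely many cells. Finite quantizers suffice for known systems that are Lyapunov stable in open loop \cite{CHRL}. For known unstable systems with bounded disturbances, Sahai and Mitter \cite{SM} label the cells of a lattice at random, and Sukhavasi and Hassibi \cite{SH} label them periodically. We borrow from these papers the idea of reusing labels and letting the controller resolve the ambiguity. With unbounded gains and disturbances, however, one step can reach another cell with the same label, however far apart such cells are.

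Our coloring is a variant of the self-matching property of the synchronization strings of Haeupler and Shahrasbi \cite{HS}. We need matchings that are monotone on one side only, and we construct the coloring directly by the potential method of Erd\H{o}s and Selfridge \cite{ES}.

\section{Setup}
Let $\Sigma$ be the covariance of $W$. Any randomness used by a strategy is independent of $(A_n,W_n)_{n\ge0}$. The vector $FX_n-BU_n$ lies in the range of $B$, and $(\E A-F)X_n$ is $P$-orthogonal to that range. Hence every causal strategy satisfies
\begin{equation}\label{eq:basic}
\E\big[|X_{n+1}|_P^2\,\big|\,\text{past},U_n\big]=X_n^T\cR(P)X_n+|FX_n-BU_n|_P^2+\tr(P\Sigma).
\end{equation}
For completeness we recall the standard reason why \eqref{eq:riccati} cannot be dropped.

\begin{prop}\label{prop:necessary}
Suppose that $A$ and $W$ have finite second moments, that $\Sigma$ is nonsingular, and that some causal controller with exact observations stabilizes \eqref{eq:system}. Then \eqref{eq:riccati} holds.
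\end{prop}
\begin{proof}
Let $P_1=I$ and $P_{k+1}=I+\cR(P_k)$. This sequence is nondecreasing because $\cR$ is monotone. Suppose that $\E|X_n|^2\le m$ for $n\ge n_0$. Applying \eqref{eq:basic} backwards from time $n_0+k$, with $P_1,P_2,\dots$ in turn, gives
\[
(k+1)m\ge\sum_{n=n_0}^{n_0+k}\E|X_n|^2\ge\sum_{j=1}^k\tr(P_j\Sigma).
\]
So the $P_k$ are bounded and converge to some $P\succeq I$. By continuity, $\cR(P)=P-I\preceq(1-1/\|P\|)P$.
\end{proof}

Through the end of Section~\ref{sec:analysis} we assume the hypotheses of Theorem~\ref{thm:main}. A \emph{constant} is a positive number depending only on $d,\alpha,\Lambda$, and $C$ denotes a constant that may change from line to line. In particular $\|F\|\le C$. By Jensen's inequality we may assume that $\alpha\le3$. Put
\[
\tau=\frac{\alpha-2}4\le\frac14,\qquad\beta=2+3\tau=\alpha-\tau .
\]
The \emph{level} of $x\in\mathbb R^d$ is the least integer $\ell(x)\ge0$ such that $|x|\le2^{\ell(x)}$. Thus $2^{\ell(x)}<2|x|$ when $\ell(x)\ge1$. We write $\ell_n=\ell(X_n)$.

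\section{Description of the Strategy}
The strategy depends on a positive integer $a$, to be chosen later. Set
\[
p=4^{-a},\qquad u=\lceil8a/\tau\rceil,\qquad D=2u+10a,\qquad w=D+u,\qquad\varepsilon=\sqrt{\gamma/(16\Lambda)} .
\]
These choices give $D\ge a+16$ and
\begin{equation}\label{eq:small}
2^{-\tau u}\le p^4,\qquad4^u2^{-D}=p^5 .
\end{equation}
We also use an integer $\lambda\in[1,u]$, to be chosen later, and an integer $G_*>D$ so large that
\begin{equation}\label{eq:floor}
(\E|W|^\alpha)^{1/\alpha}\le p^22^{G_*}.
\end{equation}

\subsection{The quantizer}
\begin{defn}
Let $\chi$ be a coloring of the nonnegative integers. A \emph{chain} is a sequence of $N\ge1$ pairs $(k_i,k_i')$ of nonnegative integers such that $k_1<\dots<k_N$, and such that $k_i'<k_i$ and $\chi(k_i')=\chi(k_i)$ for every $i$.
\end{defn}

\begin{lem}\label{lem:color}
For all positive integers $\lambda$ and $w$, there is a coloring with $96\lambda w$ colors in which every chain satisfies
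\begin{equation}\label{eq:chain}
2N\le\frac{k_N-k_1}\lambda+\frac1w\Big(k_1-k_1'+\sum_{i<N}|k_{i+1}'-k_i'|\Big).
\end{equation}
\end{lem}

The lemma is proved in Section~\ref{sec:lemmas}. Fix such a coloring $\chi$. The case $N=1$ shows that distinct levels of the same color are at least $2w$ apart.

The ball of radius $\|F\|$ in the range of $F$ has an $\varepsilon$-net with at most $(1+2\|F\|/\varepsilon)^r$ points. For $|z|\le1$, let $\varphi(z)$ be the net point nearest to $Fz$, with ties broken in a fixed order. The quantizer is
\[
q(x)=\big(\chi(\ell(x)),\ \varphi(2^{-\ell(x)}x)\big).
\]
The controller thus receives the color $\chi(\ell_n)$ and a vector $\varphi_n$ in the range of $B$ such that
\begin{equation}\label{eq:mantissa}
|\varphi_n-2^{-\ell_n}FX_n|\le\varepsilon .
\end{equation}
The analysis uses only \eqref{eq:chain} and \eqref{eq:mantissa}.

\subsection{The controller}
Fix a unit vector $b$ in the range of $B$. The controller stores two integers, a scale $G_{n-1}$ and a probe index $J_{n-1}$. Initially $G_{-1}=G_*$ and $J_{-1}=0$. At time $n$ it does the following.

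\begin{enumerate}
\item \emph{Decode the level.} The levels in the window $I_n=\{G_{n-1}-D,\dots,G_{n-1}+u\}$ have distinct colors. If one of them has color $\chi(\ell_n)$, time $n$ is a \emph{hit} and $\hat\ell_n$ is that level. Otherwise time $n$ is a \emph{miss} and $\hat\ell_n=G_{n-1}+u$.

\item \emph{Read the last probe.} If $J_{n-1}=0$, set $s_n=0$. If $J_{n-1}\ne0$ and $\hat\ell_n=G_{n-1}-J_{n-1}$, the probe \emph{passes} and $s_n=-1$. In the remaining case it \emph{fails} and $s_n=1$.

\item \emph{Update the scale.} Set
\begin{equation}\label{eq:update}
G_n=\max\{G_{n-1}+s_n,\ \hat\ell_n,\ G_*\},\qquad S_n=2^{G_n}.
\end{equation}

\item \emph{Act.} Draw $\xi_n$ uniformly from $[-1,1]$. Independently, let $J_n=0$ with probability $1-p$, and otherwise let $J_n$ be uniform on $\{a+1,\dots,a+16\}$. Choose $U_n$ so that
\begin{equation}\label{eq:control}
BU_n=2^{\hat\ell_n}\varphi_n-\zeta_nS_nb,\qquad\zeta_n=p\,\xi_n+\tfrac34\,2^{-J_n}\one_{J_n\ne0}.
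\end{equation}
\end{enumerate}
The two terms of $\zeta_n$ are the dither and the probe. Note that $|\zeta_n|\le1$ and $\E\zeta_n^2\le p^2/3+p\,4^{-a-1}\le p^2$. We always have
\begin{equation}\label{eq:steps}
-1\le G_n-G_{n-1}\le u,\qquad\hat\ell_n\le G_n,\qquad|BU_n|\le CS_n .
\end{equation}

\section{Preparations for Analysis}
Call time $n$ \emph{normal} if $\ell_n\in I_n$, an \emph{underflow} if $\ell_n$ is below $I_n$, and an \emph{emergency} if $\ell_n$ is above $I_n$. In general the controller does not know which case holds. Time $0$ is an underflow.

At a normal time, $\hat\ell_n=\ell_n\ge1$. At a normal time or an underflow, $\ell_n\le\hat\ell_n\le G_n$. At an emergency, $\ell_n>G_{n-1}+u\ge G_n$.

\begin{defn}
Let $t=t(n)$ be the last time in $[0,n]$ that is not an emergency, and put
\[
h_n=\max\{G_t,\ell_{t+1},\dots,\ell_n\},\qquad T_n=\sum_{i=t+1}^n|G_i-G_{i-1}| .
\]
A time $i\in(t,n]$ is a \emph{record} if $\ell_i>h_{i-1}$. Let $N_n$ be the number of records in $(t,n]$ that are hits.
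\end{defn}

In all cases $h_n\ge\max\{\ell_n,G_n\}$. The number $N_n$ counts the times in the current run of emergencies at which the state reached a new height unnoticed. The coloring limits this number on every trajectory.

\begin{prop}\label{prop:budget}
We always have $\lambda N_n\le h_n-G_t+T_n$.
\end{prop}
\begin{proof}
This is clear if $N_n=0$. Otherwise let $i_1<\dots<i_N$ be the records that are hits. The pairs $(k_j,k_j')=(\ell_{i_j},\hat\ell_{i_j})$ form a chain. Since $k_j'-G_{i_j-1}\in[-D,u]$, we have
\[
k_1-k_1'\le k_1-G_t+|G_{i_1-1}-G_t|+w,\qquad|k_{j+1}'-k_j'|\le|G_{i_{j+1}-1}-G_{i_j-1}|+w .
\]
Substituting in \eqref{eq:chain} gives
\[
2N\le\frac{k_N-k_1}\lambda+\frac{k_1-G_t+T_n}w+N .
\]
The claim follows because $k_1>G_t$, $\lambda\le w$ and $k_N\le h_n$.
\end{proof}

We put the slack in this inequality into the exponent of a dominating sequence.

\begin{defn}
Let
\begin{equation}\label{eq:H}
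H_n=2h_n+2\tau(h_n-G_n)+\tau\,(h_n-G_t+T_n-\lambda N_n),
\end{equation}
and define
\[
V_n=|X_n|_P^2,\qquad Q_n=2^{H_n}\one_{n\text{ is not normal}} .
\]
\end{defn}

If $n$ is not an emergency, then $2^{H_n}=S_n^2$. Proposition~\ref{prop:budget} gives $H_n\ge2h_n$, so
\begin{equation}\label{eq:dominate}
Q_n\ge\max\{4^{\ell_n},S_n^2\}\quad\text{whenever $n$ is not normal.}
\end{equation}

\section{Analysis of the Algorithm}\label{sec:analysis}
Let $\cF_n$ be generated by $(A_k,W_k,\xi_k,J_k)_{k<n}$. The variables $X_n,G_n,\hat\ell_n,\varphi_n$ and $H_n$ are functions of this history. We write $\E_n$ and $\PP_n$ for integration over $(A_n,W_n,\xi_n,J_n)$ with the history fixed. The inequalities in this section hold for every value of the history.

Call $\lambda$ \emph{admissible} if $\lambda=u$, or if $A$ is Gaussian and $\lambda_0\le\lambda\le u$. Here $\lambda_0$ is an integer constant fixed in the proof of Lemma~\ref{lem:emergency}.

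\begin{thm}\label{thm:drift}
There is a constant $c_1$ such that, if $p\le c_1\gamma$ and $\lambda$ is admissible, then for suitable $\kappa,\nu>0$ the sequence $\Phi_n=V_n+\kappa S_n^2+\nu Q_n$ satisfies
\begin{equation}\label{eq:drift}
\E_n\Phi_{n+1}\le\Big(1-\frac{\tau p}{16}\Big)\Phi_n+4^{G_*}.
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ be the least positive integer with $4^{-a}\le c_1\gamma$. Then $u\le w\le C\log\frac1\gamma$. Decreasing $c_1$ if necessary, we may assume that $u\ge\lambda_0$. Since $\Phi_0$ is a finite number and $|X_n|^2\le\Phi_n$, inequality \eqref{eq:drift} gives $\sup_n\E|X_n|^2<\infty$.

The quantizer takes at most $96\lambda w(1+2\|F\|/\varepsilon)^r\le C\lambda w\gamma^{-r/2}$ values. Taking $\lambda=u$ proves (a), and taking $\lambda=\lambda_0$ proves (b).

For (c), let $\chi_k$ be the coloring of Lemma~\ref{lem:color} with both parameters equal to $k$. Put
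\[
q_k(x)=\big(\chi_k(\ell(x)),\ \lfloor2^{k-\ell(x)}x\rfloor\big),
\]
where the floor is taken coordinatewise. Fix a system, and choose its parameters as in (a). If $k\ge w$, then $\chi_k$ satisfies \eqref{eq:chain} for these parameters. If also $\sqrt d\,\|F\|2^{-k}\le\varepsilon$, then $\varphi_n=2^{-k}F\lfloor2^{k-\ell_n}X_n\rfloor$ satisfies \eqref{eq:mantissa}. So the same controller works.

This controller is time-invariant and randomized. To make it deterministic, fix the values of $(\xi_n,J_n)$ one at a time. Suppose that the values before time $n$ have been fixed. By \eqref{eq:drift} and Fubini's theorem, some fixed value of $(\xi_n,J_n)$ gives $\E\Phi_{n+1}\le(1-\tau p/16)\E\Phi_n+4^{G_*}$, where the expectation is now over the gains and disturbances only. The resulting deterministic sequence keeps $\E\Phi_n$ bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}
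The first lemma below shows that abnormal times are rare and that their cost decays. The second controls the state and the scale. In both, $\lambda$ is admissible, $p$ is smaller than a suitable constant, and $C_1\ge1$ is a constant.

\begin{lem}\label{lem:emergency}
We have
\begin{equation}\label{eq:Q}
\E_nQ_{n+1}\le(1-\tau p/8)Q_n+C_1p^4S_n^2 .
\end{equation}
\end{lem}

\begin{lem}\label{lem:normal}
We have
\begin{align}
\E_nV_{n+1}&\le(1-\gamma/2)V_n+C_1Q_n+C_1p^2S_n^2,\label{eq:V}\\
\E_nS_{n+1}^2&\le(1-p/2)S_n^2+C_1V_n+C_1Q_n+4^{G_*}.\label{eq:S}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:drift}, assuming the lemmas]
Take $\kappa=\gamma/(4C_1)\le1$ and $\nu=32C_1/(\tau p)$. Add \eqref{eq:V}, \eqref{eq:S} and \eqref{eq:Q} with weights $1$, $\kappa$ and $\nu$. On the right side, the coefficient of $V_n$ is $1-\gamma/4$. The coefficient of $Q_n$ is at most
\[
\nu(1-\tau p/8)+2C_1=\nu(1-\tau p/16).
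\]
The coefficient of $S_n^2$ is
\[
\kappa(1-p/2)+C_1p^2+32C_1^2p^3/\tau .
\]
This is at most $\kappa(1-p/4)$ when $p\le c_1\gamma$ and $c_1\le1$ is a small enough constant. Both $\gamma/4$ and $p/4$ are at least $\tau p/16$, so \eqref{eq:drift} follows.
\end{proof}

\subsection{Proofs of Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Let $M=96\lambda w$, $x=2^{-1/(2\lambda)}$ and $y=2^{-1/(2w)}$. Then $1-x\ge1/(4\lambda)$ and $1-y\ge1/(4w)$. At stage $k$, give each chain with $k_N\le k$ the weight
\[
2^N\,x^{k-k_1}\,y^{\,k_1-k_1'+\sum_{i<N}|k_{i+1}'-k_i'|},
\]
and let $\Omega_k$ be the total weight. It depends only on $\chi(0),\dots,\chi(k)$. We choose the colors in order so that $\Omega_k\le1$ for all $k$. Every chain then has weight at most one at stage $k_N$, which is \eqref{eq:chain}.

We have $\Omega_0=0$. Suppose that $\Omega_{k-1}\le1$, and choose $\chi(k)$ uniformly at random. The old chains contribute $x\Omega_{k-1}$ to $\Omega_k$. A new chain is either a single pair $(k,k')$ or an old chain extended by such a pair. The candidates of the first kind have total weight at most $2/(1-y)$. An extension multiplies the old weight by $2xy^{|k'-k_N'|}$, so the candidates of the second kind have total weight at most $4\Omega_{k-1}/(1-y)$. Each candidate is a chain with probability $1/M$. Hence
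\[
\E\Omega_k\le x+\frac6{M(1-y)}\le1-\frac1{4\lambda}+\frac{24w}M=1,
\]
and some color gives $\Omega_k\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emergency}]
We bound separately the contributions to $\E_nQ_{n+1}$ of an underflow, a new emergency and a continuing emergency.

\emph{Underflow.} If $n+1$ is an underflow, then $Q_{n+1}=S_{n+1}^2\le4^uS_n^2$ and $|X_{n+1}|\le2^{-D}S_n$. With all other variables fixed, the last inequality confines $\xi_n$ to an interval of length at most $2\cdot2^{-D}/p$. By \eqref{eq:small}, the contribution is at most $4^u2^{-D}p^{-1}S_n^2=p^4S_n^2$.

\emph{The increment of $H_n$.} For the other two cases, put
\[
\Xi=2^{-h_n}X_{n+1},\qquad\cE=\{|\Xi|>1\}=\{\ell_{n+1}>h_n\}.
\]
Since $h_n\ge\max\{\ell_n,G_n\}$, the bounds \eqref{eq:floor} and \eqref{eq:steps} give
\begin{equation}\label{eq:moment}
\E_n|\Xi|^\alpha\le C .
\end{equation}
Suppose that $n+1$ is an emergency, so that $t(n+1)=t(n)$. Writing $\Delta$ for the change from time $n$ to time $n+1$, we get from \eqref{eq:H} that
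\begin{equation}\label{eq:increment}
\Delta H=\beta\,\Delta h+\tau\big(|\Delta G|-2\Delta G-\lambda\,\Delta N\big).
\end{equation}
The quantity $|\Delta G|-2\Delta G$ equals $3$ if $\Delta G=-1$, and equals $-\Delta G$ otherwise.

On $\cE$, time $n+1$ is a record and $2^{\Delta h}\le2|\Xi|$. If it is a hit, then $\Delta N=1$. If it is a miss, then $\Delta G=u\ge\lambda$. In either case the bracket in \eqref{eq:increment} is at most $3-\lambda$. Therefore
\begin{equation}\label{eq:record}
2^{\Delta H}\le16\cdot2^{-\tau\lambda}|\Xi|^\beta\quad\text{if $n+1$ is an emergency and $\cE$ occurs.}
\end{equation}

\emph{A new emergency.} Suppose that $n$ is not an emergency. Then $h_n=G_n$ and $2^{H_n}=S_n^2$, and an emergency at time $n+1$ forces $|\Xi|>2^u$. By \eqref{eq:record}, \eqref{eq:moment} and \eqref{eq:small}, its contribution is at most
\[
16S_n^2\,\E_n\big[|\Xi|^\beta\one_{|\Xi|>2^u}\big]\le16S_n^2\,2^{-\tau u}\,\E_n|\Xi|^\alpha\le Cp^4S_n^2 .
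\]

\emph{A continuing emergency.} Suppose that $n$ is an emergency, so that $Q_n=2^{H_n}$. Define
\[
\theta=\begin{cases}
1&\text{if }J_n=0,\\
8^\tau&\text{if $J_n\ne0$, the probe passes, and $n+1$ is an emergency},\\
2^{-\tau}&\text{otherwise.}
\end{cases}
\]
If $n+1$ is an emergency and $\cE$ does not occur, then $\Delta h=\Delta N=0$. Moreover $\Delta G\ge0$ if there was no probe, and $\Delta G\ge1$ if the probe failed. So $2^{\Delta H}\le\theta$ in this case.

To estimate $\E_n\theta$, fix $A_n,W_n,\xi_n$ and let $J_n$ run through its $16$ nonzero values. The point $X_{n+1}$ moves within a segment of length less than $S_n$, whereas an emergency requires $|X_{n+1}|>2^uS_n\ge2S_n$. The values of $J_n$ that produce an emergency therefore produce at most two different levels $\ell_{n+1}$. A pass requires $\chi(\ell_{n+1})=\chi(G_n-J_n)$, and the $16$ colors on the right are distinct. Thus at most two values of $J_n$ give both a pass and an emergency, and
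\[
\E_n\theta\le1-p+p\,g(\tau),\qquad g(\tau)=\tfrac78\,2^{-\tau}+\tfrac18\,8^\tau .
\]
The function $g$ is convex, $g(0)=1$ and $g(1/3)<20/21$. Hence $g(\tau)\le1-\tau/7$. Using $\theta\ge\frac12$ and \eqref{eq:record}, we obtain
\begin{equation}\label{eq:continue}
\E_n\big[2^{\Delta H}\one_{n+1\text{ is an emergency}}\big]\le1-\frac{\tau p}7-\frac12\PP_n(\cE)+16\cdot2^{-\tau\lambda}\,\E_n\big[|\Xi|^\beta\one_\cE\big].
\end{equation}
It remains to show that the last two terms sum to at most $Cp^4$. The right side is then at most $1-\tau p/8$ for small $p$, which proves the lemma. If $\lambda=u$, the required bound follows from \eqref{eq:small} and \eqref{eq:moment}.

\emph{The Gaussian case.} Every Gaussian vector $Z$ in $\mathbb R^d$, with arbitrary mean and covariance, satisfies
\begin{equation}\label{eq:overshoot}
\E\big[|Z|^\beta\one_{|Z|>1}\big]\le C\,(1+\E|Z|^2)^{\beta/2}\,\PP(|Z|>1).
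\end{equation}
To see this for $d=1$, write $Z=m+sZ_0$ with $Z_0$ standard normal and $s>0$, the case $s=0$ being trivial. The normal law has an increasing hazard rate. So, conditionally on $Z>1$, the variable $Z$ is stochastically dominated by $\max\{m,1\}+s|Z_0|$. The same argument applies to $-Z$. For general $d$, apply the scalar case to the coordinates, using $\PP(|Z_i|>1)\le\PP(|Z|>1)$ and
\[
|Z|^\beta\one_{|Z|>1}\le d^{\beta/2}\Big(\one_{|Z|>1}+\sum_{i=1}^d|Z_i|^\beta\one_{|Z_i|>1}\Big).
\]

Now let $A$ be Gaussian. Given the history and $W_n,\xi_n,J_n$, the vector $\Xi$ is Gaussian with second moment at most $C(1+4^{-h_n}|W_n|^2)$. Applying \eqref{eq:overshoot}, averaging, and using \eqref{eq:floor}, we find a constant $C_0$ such that
\[
\E_n\big[|\Xi|^\beta\one_\cE\big]\le C_0\PP_n(\cE)+C_02^{-\beta h_n}\E|W|^\beta\le C_0\PP_n(\cE)+C_0p^4 .
\]
Choose $\lambda_0$ so that $16C_02^{-\tau\lambda_0}\le\frac12$. For $\lambda\ge\lambda_0$, the last two terms of \eqref{eq:continue} sum to at most $p^4$.
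\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $e_n=FX_n-2^{\hat\ell_n}\varphi_n$. At a normal time, \eqref{eq:mantissa} gives $|e_n|\le\varepsilon2^{\ell_n}\le2\varepsilon|X_n|$. At any time, $|e_n|\le C(2^{\ell_n}+S_n)$. By \eqref{eq:dominate}, it follows that
\begin{equation}\label{eq:error}
|e_n|^2\le4\varepsilon^2V_n+CQ_n .
\end{equation}
We have $FX_n-BU_n=e_n+\zeta_nS_nb$, and $\E|W|^2\le p^4S_n^2$ by \eqref{eq:floor}. So \eqref{eq:basic} and \eqref{eq:riccati} give
\[
\E_nV_{n+1}\le(1-\gamma)V_n+2\Lambda|e_n|^2+2\Lambda p^2S_n^2+\Lambda p^4S_n^2 .
\]
Since $8\Lambda\varepsilon^2=\gamma/2$, this proves \eqref{eq:V}.

For the scale, note that $4^{\hat\ell_{n+1}}\le4V_{n+1}$ if $n+1$ is normal, and that $4^{\hat\ell_{n+1}}\le S_{n+1}^2\le Q_{n+1}$ otherwise. Hence \eqref{eq:update} gives
\begin{equation}\label{eq:scale}
S_{n+1}^2\le4^{s_{n+1}}S_n^2+4V_{n+1}+Q_{n+1}+4^{G_*}.
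\end{equation}
Let
\[
Z_n=(A_n-F)X_n+W_n+e_n+p\,\xi_nS_nb
\]
be the next state without the probe. It does not depend on $J_n$, and \eqref{eq:error} gives $\E_n|Z_n|^2\le C(V_n+Q_n+p^2S_n^2)$.

If $J_n\ne0$, then $X_{n+1}=Z_n+\frac34\,2^{G_n-J_n}b$. If in addition $|Z_n|<2^{-a-18}S_n$, then $|Z_n|<\frac14\,2^{G_n-J_n}$. In that case $\ell_{n+1}=G_n-J_n\in I_{n+1}$, and the probe passes. Markov's inequality and the identity $4^ap=1$ now give
\[
S_n^2\,\E_n4^{s_{n+1}}\le\Big(1-p+\frac p4\Big)S_n^2+4p\cdot4^{a+18}\,\E_n|Z_n|^2\le\Big(1-\frac{3p}4+Cp^2\Big)S_n^2+C(V_n+Q_n).
\]
Take expectations in \eqref{eq:scale} and insert this bound, \eqref{eq:V} and \eqref{eq:Q}. The coefficient of $S_n^2$ is at most $1-3p/4+Cp^2$, which is at most $1-p/2$ for small $p$. This proves \eqref{eq:S}, after enlarging $C_1$.
\end{proof}

\section{Converse Bounds}
The bounds in this section allow the controller to be randomized and time-varying, with unlimited memory.

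\subsection{Arbitrary encoders}
A standard volume argument shows that the leading term of \eqref{eq:rate} is necessary when the gain is spread out in the directions that the feedback uses.

\begin{prop}\label{prop:converse}
Let $A$ and $W$ have finite second moments, with $\Sigma\ne0$. Suppose that $\cR(P)=(1-\gamma)P$, where $0<\gamma<1$ and $I\preceq P\preceq\Lambda I$. Suppose also that $r\ge1$ and that, for every unit vector $x$, the vector $FAx$ has a density bounded by $\Lambda$ on the range of $F$. Then stabilization with any causal encoder requires $R\ge\frac r2\log\frac1\gamma-C(d,\Lambda)$.
\end{prop}
\begin{proof}
Condition on $(A_k)_{k<n-1}$, on $(W_k)_{k<n}$ and on the randomness of the strategy. Then $X_{n-1}$ is fixed, and $BU_n$ takes at most $2^R$ values. If $X_{n-1}\ne0$, the vector $FX_n$ has density at most $\Lambda|X_{n-1}|^{-r}$ on the range of $F$. With probability at least $\frac12$, its distance from all of these values therefore exceeds a constant multiple of $2^{-R/r}|X_{n-1}|$. By \eqref{eq:basic}, the numbers $v_n=\E|X_n|_P^2$ satisfy
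\[
v_{n+1}\ge(1-\gamma)v_n+c\,2^{-2R/r}v_{n-1}+\tr(P\Sigma)
\]
for some $c=c(d,\Lambda)>0$. If $c\,2^{-2R/r}\ge\gamma$, then $v_{n+1}+\gamma v_n$ increases by at least $\tr(P\Sigma)>0$ at every step, so the system is not stabilized.
\end{proof}

\subsection{Static quantizers}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $P=I$, $F=\bar A$, $r=d$ and $\cR(I)=(1-\gamma)I$. The upper bound is Theorem~\ref{thm:main}(b), and the bound for arbitrary encoders is Proposition~\ref{prop:converse}. It remains to prove the lower bound for a static quantizer $q$ through which the system is stabilized. In this proof $c$ and $C$ depend only on $d$ and $\bar A$, and $\gamma$ is small.

Put $\sigma=\sqrt{1-\gamma}$ and $f_n=\bar AX_n-U_n$, so that
\[
X_{n+1}=\sigma\Gamma_nX_n+f_n+W_n .
\]
Fix a Banach limit, that is, a positive, shift-invariant linear extension of the limit to bounded sequences. Write $\langle Z_n\rangle$ for its value on the sequence $\E Z_n$, and let $m=\langle|X_n|^2\rangle<\infty$. By \eqref{eq:basic},
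\begin{equation}\label{eq:balance}
\langle|f_n|^2\rangle+d=\gamma m .
\end{equation}

Let $\eta=K\sqrt\gamma$, where $K$ is a large constant chosen in Step 2, and let $\omega=\lfloor\frac1d\log\frac1\eta\rfloor$. Normalize volume so that the unit ball has volume one. Write $\lev(x)=\lceil\log|x|\rceil\in\mathbb Z$, and note that $X_n\ne0$ almost surely for $n\ge1$. Call $k\in\mathbb Z$ \emph{resolved} if some map $\psi_k$ from symbols to $\mathbb R^d$ satisfies
\[
\int_{|x|\le2^k}|x-\psi_k(q(x))|^2\,dx\le\eta^2\,2^{(d+2)k}.
\]

\emph{Step 1: any $\omega$ consecutive integers include at most $C\eta^d2^R$ resolved ones.} Let $\mathcal K$ be the set of resolved integers among them that lie in a given residue class modulo $3$. For $k\in\mathcal K$, let $\mathcal Y_k=\{y:|\psi_k(y)|\ge2^{k-2}\}$.

Fix $j\in\mathcal K$. The shell $2^{j-1}<|x|\le2^j$ has volume at least $2^{dj}/2$. First remove the points for which $q(x)\in\mathcal Y_k$ for some $k\in\mathcal K$ with $k>j$. Such a point has $|x|\le2^{k-3}$, and hence $|x-\psi_k(q(x))|\ge2^{k-3}$. By Markov's inequality, the volume removed is at most
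\[
\sum_{j<k<j+\omega}64\eta^22^{dk}\le64\eta^22^{d(j+\omega)}\le64\eta\,2^{dj}.
\]
Next remove the points with $|x-\psi_j(q(x))|>4\eta2^j$. Their volume is at most $2^{dj}/16$.

For small $\eta$, the remaining set has volume at least $2^{dj}/4$, and its symbols lie in $\mathcal Y_j\setminus\bigcup_{k\in\mathcal K,\,k>j}\mathcal Y_k$. Each symbol accounts for volume at most $(4\eta)^d2^{dj}$, so there are at least $(4\eta)^{-d}/4$ such symbols. These sets of symbols are disjoint for different $j$. Thus $|\mathcal K|\le4(4\eta)^d2^R$, which proves the claim.

\emph{Step 2: most of the second moment lies at resolved levels.} Condition on the past up to time $n$ and on the randomness of the controller. Then $X_{n+1}$ is Gaussian with mean $f_n$ and covariance $(\sigma^2|X_n|^2/d+1)I$, and $\bar A^{-1}U_{n+1}$ is a function of $q(X_{n+1})$.

Suppose that $|X_n|>1$ and $|f_n|\le|X_n|$, and let $k=\lev(X_n)$. The density of $X_{n+1}$ is then at least $c\,2^{-dk}$ on the ball of radius $2^k$. Also $|f_{n+1}|\ge c\,|X_{n+1}-\bar A^{-1}U_{n+1}|$. If $k$ is not resolved, the conditional expectation of $|f_{n+1}|^2$ is therefore at least $c\,\eta^2|X_n|^2$. Adding the contributions of the events $|X_n|\le1$ and $|f_n|>|X_n|$, and using \eqref{eq:balance}, we get
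\[
\big\langle|X_n|^2\one_{\lev(X_n)\text{ not resolved}}\big\rangle\le1+(1+C\eta^{-2})\langle|f_n|^2\rangle\le(2\gamma+CK^{-2})\,m .
\]
Fix $K$ large. For small $\gamma$ this gives
\begin{equation}\label{eq:mostly}
\big\langle|X_n|^2\one_{\lev(X_n)\text{ resolved}}\big\rangle\ge\tfrac34m .
\end{equation}

\emph{Step 3: the second moment spreads over many levels.} Let $j=\omega^2$. Write $X_{n+j}=\tilde X_n+\Delta_n$, where
\[
\tilde X_n=\sigma^j\Gamma_{n+j-1}\cdots\Gamma_nX_n,\qquad\Delta_n=\sum_{i=0}^{j-1}\sigma^{j-1-i}\Gamma_{n+j-1}\cdots\Gamma_{n+i+1}(f_{n+i}+W_{n+i}).
\]
Multiplication by an independent copy of $\Gamma$ preserves the mean square. So the Cauchy--Schwarz inequality and \eqref{eq:balance} give $\langle|\Delta_n|^2\rangle\le j^2\gamma m$. Let $\mathcal L$ be the set of integers within distance one of a resolved integer. Distinguishing whether or not $|\Delta_n|\le|\tilde X_n|/2$, we find that
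\begin{equation}\label{eq:compare}
|X_{n+j}|^2\one_{\lev(X_{n+j})\text{ resolved}}\le4|\tilde X_n|^2\one_{\lev(\tilde X_n)\in\mathcal L}+9|\Delta_n|^2 .
\end{equation}

Let $v$ be a unit vector. Given $X_n$, rotation invariance shows that $\log|\tilde X_n|$ is a fixed number plus a sum of $j$ independent copies of $\log|\Gamma v|$. Weight the conditional law by $|\tilde X_n|^2/(\sigma^{2j}|X_n|^2)$. This gives a probability measure under which the summands are still i.i.d. Their common law depends only on $d$, is nondegenerate, and has a finite third moment.

Under this measure, the Berry--Esseen theorem shows that $\log|\tilde X_n|$ lies in any given unit interval with probability at most $C/\sqrt j=C/\omega$. For $L\ge1$, Chebyshev's inequality shows that it lies within $L\omega$ of its mean except with probability $C/L^2$. By Step 1, this range meets at most $CL\eta^d2^R$ levels of $\mathcal L$. Therefore
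\[
\E\big[|\tilde X_n|^2\one_{\lev(\tilde X_n)\in\mathcal L}\big]\le C\Big(\frac1{L^2}+\frac{L\eta^d2^R}\omega\Big)\E|X_n|^2 .
\]
Combine this with \eqref{eq:mostly} and \eqref{eq:compare}, and divide by $m>0$, to obtain
\[
\frac34\le\frac C{L^2}+\frac{CL\eta^d2^R}\omega+9\omega^4\gamma .
\]
Fix $L$ so that the first term is at most $\frac14$. The last term tends to zero with $\gamma$. Hence, for small $\gamma$,
\[
2^R\ge c\,\omega\eta^{-d}\ge c'\gamma^{-d/2}\log\frac1\gamma,
\]
where $c'>0$ depends only on $d$ and $\bar A$. This is the required bound.
\end{proof}

\section{Conclusion and Future Work}
Under the Riccati condition and a $(2+\epsilon)$-th moment assumption, a linear system with an unbounded random gain can be stabilized through a fixed quantizer with finitely many values, in any dimension. The controller still changes its scale, but the sensor does not have to follow it. In the Gaussian family of Theorem~\ref{thm:sharp}, this restriction on the sensor costs at most $\log\log\frac1\gamma+O(1)$ bits.

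We do not know whether the coefficient $2$ in \eqref{eq:rate} can be lowered to $1$ for heavy-tailed gains, and we have made no attempt to optimize the additive constant. The probes and the dither rely on a deterministic input matrix. It would be interesting to allow a random one, particularly one that may vanish.

\end{document}
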